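\documentclass[10pt, twocolumn, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\var{\mathop{\mathrm{var}}}
\def\dist{\mathrm{dist}}
\def\eps{\varepsilon_N}
\def\ph{\varphi_N}
\def\by{\bm{y}}
\def\ba{\bar{\alpha}}
\def\bb{\bar{\beta}}
\def\cE{\mathcal{E}}
\def\Did{D^{\rm id}_{N,K}}
\def\Deq{D^{\rm eq}_{N,K}}

\begin{document}

\title{Quantization of Prior Probabilities for Distributed Hypothesis Testing without Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the value of diversity to a team of $N$ voting agents who each sort prior probabilities into $K$ categories and never exchange them. For large teams, the minimum mean Bayes risk error is found with its exact leading constant. It is an explicit coefficient times the minimum variance of an unbiased $K$-level quantizer of the prior log-odds. For Gaussian likelihoods and any $L$-out-of-$N$ rule with $L\le (N+1)/2$, diversity divides the error by a factor of order $L\log(2N/L)$. Thus $K$ diverse categories are worth order $K\sqrt{N}$ identical ones under the {\sc majority} rule, but only order $K\sqrt{\log N}$ under the {\sc or} rule. If each agent instead minimizes its own perceived risk and the quota is proportional to $N$, diversity is asymptotically worthless. The exact asymptotics are also obtained for maximum Bayes risk error.
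\end{abstract}

\section{Introduction}

Suppose that $N$ agents observe an object through independent noise and vote on whether its state is $h_0$ or $h_1$. The team declares $h_1$ when at least $L$ agents vote for it. The prior probability of $h_0$ changes from object to object, but each agent can keep only $K$ decision rules and so must sort the priors into $K$ categories. How much does the team gain if its members categorize differently?

Rhim, Varshney, and Goyal~\cite{RVG12} posed this problem, building on the single-agent theory of~\cite{VV08}. They showed that diverse $K$-level quantizers can match identical quantizers with $N(K-1)+1$ levels. Their scheme has a coordination step: before each vote, the agents exchange their categories and compute a common decision rule. Every agent therefore uses $N(K-1)+1$ rules, although a limit on the number of rules was the reason for quantizing. Their result leaves open whether the gain is due to diversity or to communication.

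In this paper, we remove the coordination step, so that each agent really uses only $K$ rules. Diverse agents must then apply different thresholds to the same object, and this disagreement has a cost. We show that the vote averages the agents' log-odds, at a cost proportional to their variance. The relative weight of this cost is an explicit coefficient $\eps$.

The main result, Theorem~\ref{thm:main}, is that the minimum mean Bayes risk error (MBRE) over all designs satisfies
\[
D_{N,K}=\tfrac12\,\eps\,\ph(0)\,\bigl(U_K(\mu)+o(1)\bigr)
\]
for every $K\ge2$. Here $\ph(0)$ is the scale of the error of identical quantizers, and $U_K(\mu)$ is the least variance of an unbiased randomized $K$-level quantizer for a weighted distribution $\mu$ of the log-odds. For Gaussian likelihoods and $L\le(N+1)/2$, the reciprocal $1/\eps$ is of order $L\log(2N/L)$. Two categories per agent and no communication thus make the error vanish relative to that of identical quantizers. In contrast to~\cite{RVG12}, the size of the gain depends strongly on the fusion rule. We also prove that, for proportional quotas, the entire gain disappears when agents minimize their own perceived risks. Diversity needs a common objective, but it does not need communication.

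The principal difficulty is the converse, which must control arbitrary unequal thresholds to a relative precision as fine as $o(1/N)$. Equal thresholds are known to attain the best error exponent~\cite{Tsi88} and to be optimal for two Gaussian sensors~\cite{IT94}. For fixed quotas they are adopted in~\cite{RVG12,RG12} on numerical evidence, and a related comparison for exponential order statistics is in~\cite{Yu21}. These results do not give the cost of unequal thresholds to the precision needed here.

Our analysis conditions on a vote being pivotal, as is standard in the theory of juries~\cite{AB96,FP97}. Equilibria among agents with quantized priors were introduced in~\cite{RVG11}. The tradeoff between joint and individual accuracy, and the use of staggered cells, are familiar from multiple description quantization~\cite{Vai93}. Unbiased quantization with shared randomness has been studied for distributed mean estimation~\cite{BMV21,QUIC,JGC26}. In our problem neither unbiasedness nor randomization is imposed; both emerge in the limit.

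Section~\ref{sec:model} gives the model. Section~\ref{sec:quant} derives the cost of disagreement and compares identical, diverse, and self-interested teams. Section~\ref{sec:ex} verifies the hypotheses of the limit theorems and evaluates $\eps$. Section~\ref{sec:minimax} treats maximum Bayes risk error, and Section~\ref{sec:concl} concludes.

\section{Distributed Detection Model without Coordination}
\label{sec:model}

The state is $h_0$ with probability $p_0\in(0,1)$. A false alarm costs $c_{10}>0$ and a missed detection costs $c_{01}>0$. The prior $p_0$ is a realization of a random variable $P_0$. We describe it by the log-odds
\[
x=\log\frac{p_0c_{10}}{(1-p_0)c_{01}}
\]
and write $X$ for the corresponding random variable. We assume that all moments of $X$ are finite, as is the case when $P_0$ has a bounded density.

Under $h_m$, with probability measure $\P_m$, the observations are iid with a positive $C^2$ density $f_m$ on $\mathbb{R}$. Let $F_m$ be the cdf, let $G_m=1-F_m$, and put
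\begin{align*}
z&=\log(f_1/f_0), & \theta_m&=\log(G_m/F_m),\\
a&=z-\log(G_1/G_0), & b&=z-\log(F_1/F_0),
\end{align*}
and $w=\theta_1-\theta_0=b-a$. A dot denotes the derivative with respect to the observation value. We assume throughout that the likelihoods are \emph{admissible}: $\dot z,\dot a,\dot b>0$, and $w$ is quasiconvex. Gaussian and logistic shifts are admissible (Section~\ref{sec:ex}). The exponential model of~\cite{RVG12} has $\dot a=0$ and is not covered.

Agent $i$ votes for $h_1$ when its observation exceeds $\lambda_i\in[-\infty,\infty]$. This loses no generality. By the Neyman--Pearson lemma, any other local rule can be replaced by the threshold rule with the same false alarm probability without increasing either team error.

Let $S$ be the number of votes for $h_1$, and let $S_{-i}$ be that number without Agent $i$. The team error probabilities are $\alpha=\P_0(S\ge L)$ and $\beta=\P_1(S<L)$, and the Bayes risk is
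\[
p_0c_{10}\alpha+(1-p_0)c_{01}\beta=(1-p_0)c_{01}(e^x\alpha+\beta).
\]
The \emph{Bayes risk error} $d$ is this risk minus its minimum over all threshold vectors. We take $N\ge3$ and write $r=(L-1)/(N-1)$.

A \emph{design} makes each $\lambda_i$ a measurable function of $p_0$ with at most $K$ values. The cells need not be intervals. The functions are chosen jointly in advance, and nothing is exchanged afterward. Let $D_{N,K}$ be the infimum of $\E[d]$ over all designs. Let $\Did$ be the infimum when all $N$ functions must coincide.

We use one classical fact repeatedly. For $n$ independent votes with odds $o_1,\dots,o_n$, the probability of $l$ votes for $h_1$ is proportional to the elementary symmetric polynomial $e_l(o)$. This sequence is log-concave in $l$ by Newton's inequalities~\cite{HLP}. Writing $e_l=\tilde e_l+o_k\tilde e_{l-1}$, where $\tilde e$ omits $o_k$, gives the following.

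\smallskip
\noindent(M) \emph{The ratio $e_l/e_{l-1}$ is nondecreasing in each $o_k$ and homogeneous of degree one. It equals $o\,(n-l+1)/l$ when all odds equal $o$.}

\section{Quantization of Prior Probabilities}
\label{sec:quant}

\subsection{Identical Quantizers}

Let $\ba$ and $\bb$ be the team error probabilities when all agents use the threshold $\lambda$. The derivatives $-d\ba/d\lambda$ and $d\bb/d\lambda$ are the order statistic densities
\begin{equation}
N\tbinom{N-1}{L-1}f_mG_m^{L-1}F_m^{N-L},\qquad m=0,1,
\label{eq:order}
\end{equation}
of the equivalent single agent in~\cite{RVG12}. Their log-ratio is
\[
\Lambda=z+(L-1)\log\frac{G_1}{G_0}+(N-L)\log\frac{F_1}{F_0}.
\]
Since $z$ increases, so do $G_1/G_0$ and $F_1/F_0$. Hence $\dot\Lambda>0$.

We now measure thresholds on the scale $y=\Lambda(\lambda)$. All functions of $\lambda$ are also regarded as functions of $y$, and a prime denotes $d/dy$. Put $\ph=-\ba'$, so that $\bb'=e^y\ph$. The best common threshold for log-odds $x$ is then $y=x$. An agent with threshold $y_i$ acts as though the whole team believed the log-odds to be $y_i$. A design is therefore a list of $N$ quantizers of $x$.

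The \emph{disagreement coefficient} is
\begin{equation}
\eps=ra'(0)+(1-r)b'(0)=\frac{r\dot a+(1-r)\dot b}{\dot\Lambda}\bigg|_{\Lambda=0}.
\label{eq:eps}
\end{equation}

\subsection{The Cost of Disagreement}

For a threshold vector $\by$, define its \emph{effective log-odds} $u=u(\by)$ by $\ba(u)=\alpha(\by)$. It lies between the least and greatest coordinates. For $x$ in the range of $\Lambda$,
\begin{multline}
e^x\alpha(\by)+\beta(\by)-e^x\ba(x)-\bb(x)\\
=\int_x^u(e^t-e^x)\ph(t)\,dt+\bigl[\beta(\by)-\bb(u)\bigr].
\label{eq:split}
\end{multline}
The integral is nonnegative and is the loss from a wrong effective prior. The bracket is the cost of disagreement.

For finite thresholds, define $I_i$ and $\rho_i$ by
\begin{align*}
I_i&=-\partial\alpha/\partial y_i=|G_0'(y_i)|\,\P_0(S_{-i}=L-1),\\
e^{\rho_i}I_i&=\partial\beta/\partial y_i=|G_1'(y_i)|\,\P_1(S_{-i}=L-1).
\end{align*}
Thus Agent $i$ trades false alarms for misses at the rate $e^{\rho_i}$.

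Fix $i\ne j$ and suppose $1<L<N$. Let $k_m=e_{L-2}/e_{L-1}$, evaluated at the odds under $h_m$ of the other $N-2$ agents. Conditioning on the vote of $j$ in $\rho_i$, and on that of $i$ in $\rho_j$, gives
\begin{equation}
\rho_i-\rho_j=J(y_i)-J(y_j),\quad J=b-\log\frac{1+k_1e^{\theta_1}}{1+k_0e^{\theta_0}}.
\label{eq:pair}
\end{equation}
The same identity holds with $J=b$ if $L=1$ and with $J=a$ if $L=N$. By (M),
\begin{equation}
\min_{l\ne i,j}w(y_l)\le\log(k_0/k_1)\le\max_{l\ne i,j}w(y_l).
\label{eq:k}
\end{equation}

\begin{lemma}
\label{lem:ext}
Let $y_i$ be a greatest and $y_j$ a least coordinate of $\by$, and write $\Delta f=f(y_i)-f(y_j)$. Then
\begin{align}
\rho_i-\rho_j&\ge\min\{\Delta a,\Delta b\},\label{eq:gap1}\\
\rho_i-\rho_j&\ge\frac{(1-r)\,\Delta b}{1-r+re^{|\Delta\theta_0|}},\label{eq:gap2}
\end{align}
and
\begin{equation}
\frac{e^{\rho_i}I_i}{\beta}\ge\frac{\bb'(y_i)}{N\bb(y_i)},\qquad
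\frac{I_j}{\alpha}\ge\frac{\ph(y_j)}{N\ba(y_j)}.
\label{eq:infl}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first two bounds are immediate if $L\in\{1,N\}$. Otherwise, let $w^*=\max\{w(y_i),w(y_j)\}$. Quasiconvexity and \eqref{eq:k} give $k_1\ge k_0e^{-w^*}$. Since $\theta_1$ decreases, $\Delta J$ is nondecreasing in $k_1$. For a lower bound we may therefore replace $J$ by
\[
b-\log\bigl(1-\sigma+\sigma e^{w-w^*}\bigr),\qquad \sigma=\frac{k_0e^{\theta_0}}{1+k_0e^{\theta_0}}.
\]
If $w^*=w(y_j)$, the increment of this function is at least $\Delta b$. If $w^*=w(y_i)$, concavity of the logarithm shows that it is at least
\[
\Delta b-\sigma(y_j)\Delta w=\sigma(y_j)\Delta a+(1-\sigma(y_j))\Delta b.
\]
This proves \eqref{eq:gap1}. It also proves \eqref{eq:gap2}, because $k_0e^{\theta_0(y_i)}\le r/(1-r)$ by (M).

Given $S=L-1$, Agent $i$ is the most likely to have voted for $h_0$, since its odds are the smallest. Hence
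\[
\frac{e^{\rho_i}I_i}{\beta}\ge\frac{|G_1'(y_i)|}{F_1(y_i)}\cdot\frac{N-L+1}{N}\cdot\frac{\P_1(S=L-1)}{\P_1(S\le L-1)},
\]
with equality if all thresholds agree. By (M), the last ratio does not increase when all thresholds are raised to $y_i$. This gives the first part of \eqref{eq:infl}.

The second part follows by the \emph{mirror symmetry}: interchange the hypotheses, negate the observations, and replace $L$ by $N-L+1$. This operation preserves admissibility.
\end{IEEEproof}

\begin{theorem}
\label{thm:stab}
For every $N$, $L$, and $\by$,
\begin{equation}
\log\frac{\beta(\by)}{\bb(u)}\ge\int_{t>u}\nu(t)\bigl(1-e^{-\Gamma(t)}\bigr)\,d\log\bb(t),
\label{eq:stab}
\end{equation}
where $\nu(t)$ is the fraction of agents with $y_i>t$ and $\Gamma(t)=\min\{a(t)-a(u),\,b(t)-b(u)\}$.
\end{theorem}
\begin{IEEEproof}
Assume that $\by$ is not constant. For $t\in[u,\max\by]$, clip all coordinates to $[\ell(t),t]$, where $\ell(t)\in[\min\by,u]$ is chosen to leave $\alpha$ unchanged. Continuity and strict monotonicity of $\alpha$ determine $\ell(t)$ uniquely. The function $\ell$ is continuous, strictly decreasing, and piecewise $C^1$. The clipped vector moves from $(u,\dots,u)$ to $\by$.

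Let $i$ and $j$ be agents clipped at the top and at the bottom. Since $\alpha$ is constant along the path,
\[
\frac{d\beta}{dt}=N\nu(t)\,e^{\rho_i}I_i\,\bigl(1-e^{\rho_j-\rho_i}\bigr)
\]
except at finitely many $t$. Apply \eqref{eq:gap1} and \eqref{eq:infl}, and integrate.
\end{IEEEproof}

Theorem~\ref{thm:stab} extends by continuity to infinite thresholds whenever $0<\alpha<1$. In particular, the bracket in \eqref{eq:split} is nonnegative. Hence $d$ is $(1-p_0)c_{01}$ times \eqref{eq:split}.

Now let $N\to\infty$. Both $L$ and the likelihoods may depend on $N$. Let $M_N=\eps^{-1/10}$, and call $[-M_N,M_N]$ the \emph{window}. Let $\eta_N$ be the largest oscillation on the window of the functions $\theta_m$, $\log|\theta_m'|$, $\log a'$, and $\log b'$. Let $\xi_N$ be the largest value there of $|G_m-r|$, $m=0,1$. We call the sequence of teams \emph{standard} if the following hold.
\begin{enumerate}
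\item[(S1)] $\eps\to0$, $\liminf N\eps>0$, and the range of $\Lambda$ contains the window.
\item[(S2)] $\eta_N\to0$ and $N\eta_N^2\bigl(\xi_N+r(1-r)\eta_N\bigr)\to0$.
\item[(S3)] $\ph(y)/\ph(0)$ converges locally uniformly to a positive function $\varphi(y)$ and is $O(1+e^{-y})$ on the window. Also $\ba(0)+\bb(0)=O(\ph(0)/\eps)$.
\item[(S4)] For all $T$ and $C$ there is a $T'$ with this property for large $N$: in Lemma~\ref{lem:ext}, if one of $|y_i|,|y_j|$ is at most $T$ and the other is at least $T'$, then $\rho_i-\rho_j>C\eps$.
\end{enumerate}
Section~\ref{sec:ex} verifies these conditions in three settings: any fixed admissible likelihoods with a proportional quota, fixed Gaussian likelihoods with any convergent $L/N$, and weak Gaussian signals under the {\sc majority} rule.

Below, $\bar y$ and $\var(\by)$ are the empirical mean and variance of $\by$. The letters $c$ and $C$ denote positive constants independent of $N$.

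\begin{theorem}
\label{thm:local}
For a standard sequence, uniformly over $i$ and $\by\in[-M_N/3,M_N/3]^N$,
\begin{align}
\partial u/\partial y_i&=(1+o(1))/N,\label{eq:du}\\
\beta(\by)-\bb(u)&=(1+o(1))\,\tfrac12\eps e^u\ph(u)\var(\by).\label{eq:local}
\end{align}
In particular, $|u-\bar y|=o(1)\sqrt{\var(\by)}$.
\end{theorem}
\begin{IEEEproof}
Write $\eta=\eta_N$ and $\xi=\xi_N$. For $s\in[0,1]$, let $y_k(s)=\tau(s)+sy_k$, where $\tau(s)$ keeps $\alpha$ equal to $\ba(u)$. This $C^1$ path joins $(u,\dots,u)$ to $\by$. It stays in the window because its coordinates always straddle $u$. Its velocity is $y_k-\tilde y$, where $\tilde y=\sum_kI_ky_k/\sum_kI_k$ and the $I_k$ are evaluated at $\by(s)$.

We first show that the pivotal probabilities are nearly constant along the path. The functions $F_m$, $G_m$, and $|G_m'|=F_mG_m|\theta_m'|$ vary by factors $1+O(\eta)$ on the window. Conditioning on the agents other than $k$ and $l$ therefore gives $I_k/I_l=1+O(\eta)$.

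Fix $m$, write $\theta^k=\theta_m(y_k(s))$, and let $v_k=d\theta^k/ds$. We have $M_N|\theta_m'|=O(\eta)$ and $\sum_kI_k(y_k-\tilde y)=0$, so
\[
v_k=O(\eta),\qquad \textstyle\sum_kv_k=O(N\eta^2).
\]
Let $\pi_k$ be the probability under $h_m$ that Agent $k$ votes for $h_1$, given $S_{-i}=L-1$. Then
\begin{equation}
\frac{d}{ds}\log\P_m(S_{-i}=L-1)=\sum_{k\ne i}\bigl(\pi_k-G_m(y_k(s))\bigr)v_k.
\label{eq:score}
\end{equation}
The $\pi_k$ average to $r$, so the coefficients in \eqref{eq:score} average to $O(\xi)$.

By two applications of (M), the conditional probability that $l$ votes for $h_1$ and $k$ does not is $r(1-r)(1+O(\eta+1/N))$. Multiplying this probability by $e^{\theta^k-\theta^l}-1$ gives $\pi_k-\pi_l$. On the other hand, $dG_m/d\theta_m=G_mF_m=r(1-r)+O(\xi)$. Any two coefficients in \eqref{eq:score} thus differ by
\[
O\bigl(\eta\xi+\eta\,r(1-r)(\eta+1/N)\bigr).
\]
Split each coefficient into the average and a deviation. It follows that \eqref{eq:score} is $O\bigl(N\eta^2(\xi+r(1-r)\eta)+\eta\bigr)$, which vanishes by (S2). Comparison with $s=0$ now gives, along the whole path,
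\begin{equation}
I_i=(1+o(1))\ph(u)/N,\qquad \rho_i=u+o(1).
\label{eq:flat}
\end{equation}
This proves \eqref{eq:du}, since $\partial u/\partial y_i=I_i/\ph(u)$.

Next we show that $J'=(1+O(\eta))\eps$ on the window. This is clear if $L\in\{1,N\}$. Otherwise, with $\sigma_m=k_me^{\theta_m}/(1+k_me^{\theta_m})$,
\[
J'=\sigma_1a'+(1-\sigma_1)b'+(\sigma_0-\sigma_1)\theta_0'.
\]
By (M), $\sigma_m/r$ and $(1-\sigma_m)/(1-r)$ are $1+O(\eta)$. By \eqref{eq:k}, the logits of $\sigma_0$ and $\sigma_1$ differ by at most the oscillation of $w$, which is $O(M_N(a'+b'))$. The last term of $J'$ is therefore $O(\eta\,r(1-r)(a'+b'))=O(\eta\eps)$, as needed.

Finally, by \eqref{eq:pair} and \eqref{eq:flat},
\begin{align*}
\frac{d\beta}{ds}&=\frac{\sum_{i,j}I_iI_j(e^{\rho_i}-e^{\rho_j})(y_i-y_j)}{2\sum_kI_k}\\
&=(1+o(1))\,s\,\eps e^u\ph(u)\var(\by).
\end{align*}
Integration gives \eqref{eq:local}. The last assertion follows by integrating \eqref{eq:du} along the segment from $(\bar y,\dots,\bar y)$ to $\by$.
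\end{IEEEproof}

Theorem~\ref{thm:local} alone does not give a converse, because a design might include some agents with extreme thresholds. The next theorem applies to all threshold vectors. Define the normalized error $\cE_x(\by)$ by
\begin{equation}
d=\tfrac12\eps\,p_0c_{10}\,\ph(x)\,\cE_x(\by).
\label{eq:norm}
\end{equation}

\begin{theorem}
\label{thm:global}
Consider a standard sequence. Fix $M$, and let $x$ and $g$ range over bounded sets. Uniformly over all $\by$,
\begin{equation}
\cE_x(\by)\ge\frac1N\sum_i\min\{(y_i-g)^2,M^2\}-(x-g)^2-o(1).
\label{eq:A}
\end{equation}
Moreover, for all large $N$ and all $\by$,
\begin{equation}
\cE_x(\by)\ge\frac1{2N}\sum_i\min\{(y_i-x)^2,1\}.
\label{eq:B}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $M\ge1$. Fix a $C^1$ function $\psi_0$ with compactly supported derivative such that $\min\{t^2,M^2\}\le\psi_0(t)\le t^2$. Let $\psi(t)=\psi_0(t-g)$ for \eqref{eq:A}, and let $\psi(t)=\psi_0(t-x)/2$ for \eqref{eq:B}. Choose $T>\sup|x|+1$ so that $\psi'$ vanishes outside $[-T,T]$.

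Let $\by$ minimize
\begin{equation}
\cE_x(\by)-\frac1N\sum_i\psi(y_i)
\label{eq:pen}
\end{equation}
with all coordinates restricted to a compact interval that contains $x$ and lies in the range of $\Lambda$. Our estimates will not depend on this interval. By continuity, it therefore suffices to bound \eqref{eq:pen} at such minimizers.

Comparison with $(x,\dots,x)$ gives $\cE_x(\by)\le\sup\psi$. By (S3),
\begin{equation}
\int_x^u(e^t-e^x)\ph(t)\,dt\ge c\,\ph(0)\min\{(u-x)^2,1\}.
\label{eq:curv}
\end{equation}
Since $\eps\to0$, it follows that $u-x\to0$.

We claim that $\by$ is bounded. This is clear if it is constant. Otherwise, let $y_i$ be a greatest and $y_j$ a least coordinate, so that $y_j<u<y_i$. Neither lowering $y_i$ nor raising $y_j$ can decrease \eqref{eq:pen}. Hence
\begin{align*}
I_i(e^{\rho_i}-e^x)&\le\eps e^x\ph(x)\psi'(y_i)/(2N),\\
I_j(e^{\rho_j}-e^x)&\ge\eps e^x\ph(x)\psi'(y_j)/(2N).
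\end{align*}
If $y_i>T$, then $\rho_i\le x$. If $y_i\le T$, then (S3) gives $\bb(u)\ge c\ph(0)$ and $\bb(y_i)-\bb(u)\le C\ph(0)$. Because $\beta\ge\bb(u)$, \eqref{eq:infl} then yields $e^{\rho_i}I_i\ge c\ph(0)/N$, and so $\rho_i\le x+C\eps$. In the same way, $\rho_j\ge x$ if $y_j<-T$, and $\rho_j\ge x-C\eps$ otherwise.

By \eqref{eq:gap1}, $\rho_i>\rho_j$. At least one of $y_i,y_j$ therefore lies in $[-T,T]$. Since $\rho_i-\rho_j\le2C\eps$, (S4) bounds the other. This proves the claim.

Theorem~\ref{thm:local} now applies. It gives $\bar y-x\to0$ and
\[
\cE_x(\by)\ge c(u-x)^2/\eps+(1-o(1))\var(\by).
\]
The identity $\var(\by)=\frac1N\sum_i(y_i-g)^2-(\bar y-g)^2$ proves \eqref{eq:A}. For \eqref{eq:B}, note that
\[
\frac1N\sum_i(y_i-x)^2\le(1+o(1))\var(\by)+2(u-x)^2,
\]
so \eqref{eq:pen} is nonnegative for large $N$.
\end{IEEEproof}

\subsection{Diverse Quantizers}

Let $\omega(x)=p_0c_{10}\varphi(x)$, which is bounded by (S3), and put
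\[
\mu(dx)=\omega(x)\,\P(X\in dx).
\]
A \emph{randomized $K$-level quantizer} is a jointly measurable random function $Q$ of $x$, each realization of which takes at most $K$ values. It is a \emph{finite mixture} if it has finitely many realizations. It is \emph{unbiased} if $\E Q(x)=x$ for $\mu$-almost every $x$. Define
\[
U_K(\mu)=\inf_{Q\ \mathrm{unbiased}}\int\var Q(x)\,\mu(dx).
\]
Norms below are those of $L^2(\mu)$. Let $\dist_K(g)$ be the distance from $g$ to the set of functions with at most $K$ values. For a finite mixture, write $e(x)=x-\E Q(x)$ and $v(x)=\E Q(x)^2$. The following lemma is an application of standard convex duality.

\begin{lemma}
\label{lem:dual}
For $K\ge2$,
\begin{equation}
U_K(\mu)=\sup_{g\ \mathrm{bounded}}\bigl\{\dist_K(g)^2-\|g-x\|^2\bigr\}<\infty.
\label{eq:dual}
\end{equation}
There is a sequence of finite mixtures with $\int|e|(1+|e|)^2d\mu\to0$ and $\limsup\int(v-x^2)\,d\mu\le U_K(\mu)$.
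\end{lemma}
\begin{IEEEproof}
We first show how to remove the bias of a finite mixture $Q$. Fix $\zeta\in(0,1)$. With probability $1-\zeta$, use $Q/(1-\zeta)$. For each $k\ge1$ and each sign, use with probability $\zeta2^{-k-1}$ a \emph{reserve} quantizer with the two levels $0$ and $\pm B_k$, where $B_k=4^{k+1}/\zeta$.

Given $x$, let $k(x)$ be the least $k\ge1$ with $2^k\ge1+|e(x)|$. The reserve of index $k=k(x)$ and with the sign of $e(x)$ outputs its nonzero level with probability $|e(x)|/2^{k+1}$. All other reserves output $0$. The result is unbiased. Since $B_{k(x)}\le16(1+|e|)^2/\zeta$, its variance is at most
\begin{equation}
V(x)=\frac{v(x)}{1-\zeta}+\frac{16}{\zeta}|e(x)|(1+|e(x)|)^2-x^2.
\label{eq:V}
\end{equation}
Taking $Q=0$ shows that $U_K(\mu)<\infty$.

Let $U'$ be the supremum in \eqref{eq:dual}. By continuity, it is unchanged if $g$ ranges over $L^2(\mu)$. For unbiased $Q$ we have $\E\|Q-x\|^2=\E\|Q-g\|^2-\|g-x\|^2$, so $U'\le U_K(\mu)$.

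Let $\Psi(q)=\|q\|^2$ if $q$ has at most $K$ values, and let $\Psi(q)=\infty$ otherwise. Under the pairing $2\langle g,q\rangle$, its conjugate is $\|g\|^2-\dist_K(g)^2$. Its biconjugate at the function $x$ is therefore $\|x\|^2+U'$. By the Fenchel--Moreau theorem~\cite{ET}, the biconjugate of a proper nonnegative function is its closed convex hull. So there are finite mixtures with $\|e\|\to0$ and $\int v\,d\mu\to\|x\|^2+U'$.

On the set where $|e|>1$, whose measure tends to zero, replace each realization by its level of least modulus. This does not increase $v$. On that set the new second moment is at most $\int v\,d\mu/\mu(\mathbb{R})\le C^2$, so the new bias is at most $|x|+C$ in modulus. Hence $\int|e|(1+|e|)^2d\mu\to0$. Integrating \eqref{eq:V}, passing to the limit, and letting $\zeta\to0$ gives $U_K(\mu)\le U'$.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
For every standard sequence and every $K\ge2$,
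\[
\lim_{N\to\infty}\frac{D_{N,K}}{\eps\,\ph(0)}=\frac12\,U_K(\mu).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Converse.} Take any sequence of designs $y_i=q_i(x)$. Let $g$ be bounded and measurable, and put $M=2\sup|g|$. Clipping $q_i$ to $[-M/2,M/2]$ shows that, for every agent,
\begin{equation}
\int\min\{(q_i-g)^2,M^2\}\,d\mu\ge\dist_K(g)^2.
\label{eq:each}
\end{equation}
Let $\omega_N(x)$ be the smaller of $\omega(x)$ and $p_0c_{10}\ph(x)/\ph(0)$ on the window, and zero elsewhere. By \eqref{eq:norm},
\[
\frac{2\,\E[d]}{\eps\ph(0)}\ge\E[\omega_N(X)\,\cE_X].
\]
Apply \eqref{eq:A} with $g=g(x)$ at each $x$. Its error term may be taken in $[0,M^2]$ because $\cE_x\ge0$, and $\omega_N\to\omega$ pointwise. By dominated convergence and \eqref{eq:each}, the lower limit of the right side is at least $\dist_K(g)^2-\|g-x\|^2$. Now use \eqref{eq:dual}.

\emph{Achievability.} Fix $\zeta$ and a finite mixture $Q$. We realize the construction of Lemma~\ref{lem:dual} with agents in place of randomness. If $Q$ equals $q$ with probability $p$, then $\lfloor(1-\zeta)pN\rfloor$ agents use $q/(1-\zeta)$. For each $k$ and each sign, a reserve group of $\lfloor\zeta2^{-k-1}N\rfloor$ agents has levels $0$ and $\pm B_k$. All remaining agents use $0$.

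Let $|x|\le T_N=\eps^{-1/25}$ and $B=B_{k(x)}$. Since $Q$ is bounded, $B=O(1+x^2)$. By (S1), this is uniformly $o(M_N)$ and $o(N)$, so Theorem~\ref{thm:local} applies to all vectors below.

With all reserves at $0$, the vector $\by$ is bounded and $u=x-e(x)+o(1)$. Take the group of index $k(x)$ that moves $u$ toward $x$, and switch its members to their nonzero level one at a time. By \eqref{eq:du}, each switch moves $u$ by $(1+o(1))B/N$. The whole group would move it by $(1+o(1))2^{k(x)+1}>1+|e(x)|$. Stop as soon as $u$ reaches or passes $x$. Then
\begin{gather*}
|u-x|\le2B/N,\\
\frac1N\sum_iy_i^2\le\frac{v(x)}{1-\zeta}+B\bigl((1+o(1))|e(x)|+o(1)\bigr).
\end{gather*}
This procedure is carried out at design time. It gives each agent a function of $x$ with at most $K$ values.

By (S3), $(1-p_0)e^t\ph(t)\le C\ph(0)$ for $|t-x|\le1$. The integral in \eqref{eq:split} thus contributes $O(B^2/(N^2\eps))=O(B^2/N)$ to $2d/(\eps\ph(0))$. Together with \eqref{eq:local}, this bounds $2d/(\eps\ph(0))$ by a fixed polynomial in $|x|$. For $x$ in a bounded set we have $\bar y-x\to0$, and so
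\begin{equation}
\frac{2d}{\eps\ph(0)}\le\omega(x)V(x)+o(1)
\label{eq:ach}
\end{equation}
uniformly on that set.

For $|x|>T_N$, use the thresholds assigned to $x=0$. Their risk is $O(\ph(0)/\eps)$ by (S3) and \eqref{eq:local}. The moment assumption gives $\P(|X|>T_N)=o(\eps^2)$, so these priors are negligible. By dominated convergence, the upper limit of $2D_{N,K}/(\eps\ph(0))$ is at most $\int V\,d\mu$. Insert the mixtures of Lemma~\ref{lem:dual} and then let $\zeta\to0$.
\end{IEEEproof}

Suppose that the support of $X$ has more than $K$ points. Then $U_K(\mu)\ge\dist_K(x)^2>0$, and
\begin{equation}
\Did=\Theta(\ph(0)).
\label{eq:id}
\end{equation}
The lower bound follows from \eqref{eq:curv}. For the upper bound, use the single threshold $y=0$. By (S3), its error is $O(|x|\ph(0))$ on the window and $O(\ph(0)/\eps)$ outside it. Thus \emph{diversity multiplies the MBRE by $\Theta(\eps)$}. The next theorem makes this uniform in $K$, so that it can be compared with the count $N(K-1)+1$ of~\cite{RVG12}.

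\begin{theorem}
\label{thm:levels}
Let $X$ have a bounded density with bounded support. For a standard sequence and all large $N$, with constants independent of $N$ and of $K\ge2$,
\[
D_{N,K}=\Theta\Bigl(\frac{\eps\ph(0)}{K^2}\Bigr),\qquad \Did=\Theta\Bigl(\frac{\ph(0)}{K^2}\Bigr).
\]
Hence $K$ diverse categories are worth $\Theta(K/\sqrt{\eps})$ identical ones.
\end{theorem}
\begin{IEEEproof}
With probability at least $1/2$, $X$ is at distance at least $c/K$ from any given $K$ points. The lower bounds now follow from \eqref{eq:B} and \eqref{eq:curv}.

For the upper bounds, cover the support by $K$ equally spaced levels with step $\delta=O(1/K)$. Identical rounding to these levels has error $O(\ph(0)\delta^2)$. For the diverse team, start all agents at the lowest level and raise them one step at a time in cyclic order. Assign to $x$ the first vector in this chain with $u\ge x$. Then $|u-x|\le2\delta/N$ by \eqref{eq:du}, and $\var(\by)\le\delta^2/4$. Apply \eqref{eq:split}, \eqref{eq:local}, and (S1).
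\end{IEEEproof}

The quantizers in this proof have interval cells. The theorem also limits what partial coordination can achieve. An agent that receives $n$ bits before choosing its rule uses at most $2^nK$ rules. Bounded communication therefore leaves the order $\eps$ unchanged. Matching $N(K-1)+1$ identical levels requires $n\ge\log_2(N\sqrt{\eps})-O(1)$.

\subsection{Comparison to Self-Interested Agents}

Now let Agent $i$ believe its own quantized log-odds $x_i=q_i(x)\in[-\infty,\infty]$. It chooses its threshold to minimize the Bayes risk under that belief, given the thresholds of the others. Let $\Deq$ be the infimum of the true MBRE over all $K$-level quantizers and all measurable choices of a pure Nash equilibrium for each prior.

Consider fixed likelihoods with $L/N\to r_*\in(0,1)$. Section~\ref{sec:prop} shows that bounded values of $y$ correspond to thresholds converging to a point $\lambda_*$ with $G_0(\lambda_*)<r_*<G_1(\lambda_*)$. It also shows that $d\log\bb/d\lambda\ge cN$ near $\lambda_*$ and that, for some $\gamma\in(0,1)$,
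\begin{equation}
\frac{(\ba(y),\bb(y))}{\ph(0)}\to\Bigl(\frac{e^{-\gamma y}}{\gamma},\frac{e^{(1-\gamma)y}}{1-\gamma}\Bigr).
\label{eq:curve}
\end{equation}

\begin{theorem}
\label{thm:selfish}
For fixed likelihoods and $L/N\to r_*\in(0,1)$, if the support of $X$ has more than $K$ points, then $\Deq/\Did\to1$.
\end{theorem}
\begin{IEEEproof}
With identical beliefs, the best common threshold is an equilibrium by Theorem~\ref{thm:stab}. Hence $\Deq\le\Did$.

For the converse, take asymptotically optimal quantizers and equilibria along any subsequence. Put mass $1/N$ at each level of each quantizer. Along a further subsequence, these measures converge weakly on $[-\infty,\infty]$ to a measure of mass at most $K$. Let $\mathcal{C}$ be the set of its real atoms of mass at least one, so that $|\mathcal{C}|\le K$. Let $\ell(x,y)$ be the limit of $d/\ph(0)$ for the common threshold $y$. We claim that, for each $x$,
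\begin{equation}
\liminf d/\ph(0)\ge\min_{y\in\mathcal{C}}\ell(x,y).
\label{eq:claim}
\end{equation}

Pass to a subsequence attaining the lower limit, which we may assume finite. Then $\alpha$ and $\beta$ are $O(\ph(0))$. By \eqref{eq:curve} and $\beta\ge\bb(u)$, the value $u$ is bounded. So we may assume that $(\alpha,\beta)/\ph(0)$ converges to a point with positive coordinates. Write that point as $t$ times the right side of \eqref{eq:curve} at some $y^*$. Since $\beta\ge\bb(u)$, we have $t\ge1$. The limit of $d/\ph(0)$ is therefore at least $\ell(x,y^*)$. It remains to show that $y^*\in\mathcal{C}$.

The left side of \eqref{eq:stab} is bounded. For each small $\delta>0$, its right side is at least a constant times the number of thresholds above $\lambda_*+\delta$. That number is thus $O(1)$. By mirror symmetry, so is the number below $\lambda_*-\delta$.

Apply (M), moving the exceptional odds to $0$ or $\infty$ and the other thresholds to $\lambda_*\pm\delta$. Letting $\delta\to0$ shows that, for each fixed value of $l-L$ and uniformly in $i$,
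\[
\frac{\P_m(S_{-i}=l)}{\P_m(S_{-i}=l-1)}\to e^{\theta_m(\lambda_*)}\frac{1-r_*}{r_*}.
\]
This limit is below one for $m=0$ and above one for $m=1$. By log-concavity, the relevant tails are dominated by geometric series. Hence, for $\lambda_i\to\lambda_*$, both $\alpha/\P_0(S_{-i}=L-1)$ and $\beta/\P_1(S_{-i}=L-1)$ have positive limits that depend only on the likelihoods and $r_*$.

It follows that $e^{\rho_i}=(c_*+o(1))\beta/\alpha$ for all but $o(N)$ agents. Applying the same formula to a common threshold, for which $\rho_i=y$, identifies $c_*=(1-\gamma)/\gamma$. Thus $\rho_i=y^*+o(1)$. The first-order condition for equilibrium is $x_i=\rho_i$. All but $o(N)$ quantizers therefore have a level at $y^*+o(1)$, so $y^*\in\mathcal{C}$. This proves \eqref{eq:claim}.

By Fatou's lemma,
\[
\liminf\Deq/\ph(0)\ge\E\min_{y\in\mathcal{C}}\ell(X,y).
\]
In particular, $\mathcal{C}$ is nonempty. Identical agents using the levels $\mathcal{C}$ attain the right side in the limit, by bounded convergence. Together with \eqref{eq:id}, this proves the theorem.
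\end{IEEEproof}

\section{Examples}
\label{sec:ex}

Let the observations be $\mathcal{N}(0,1)$ under $h_0$ and $\mathcal{N}(\kappa,1)$ under $h_1$, with $\kappa>0$. Let $\chi$ be the standard normal hazard rate. It is convex, and $0<\dot\chi<1$~\cite{Sam53}. Direct calculation gives $\dot z=\kappa$ and
\begin{gather*}
\dot a(\lambda)=\dot b(\kappa-\lambda)=\int_{\lambda-\kappa}^{\lambda}(1-\dot\chi(t))\,dt,\\
w(\lambda)=\int_{\lambda-\kappa}^{\lambda}(\chi(t)+\chi(-t))\,dt.
\end{gather*}
Thus $w$ is convex and the model is admissible. A logistic shift is also admissible: its density and both of its hazard rates have logarithms with negative second derivative, and $w$ is constant.

For the Gaussian model we use two consequences of the usual expansion of Mills' ratio. First, $\dot a,\dot b\ge c/(1+\lambda^2)$ for fixed $\kappa$. Second, the functions $\theta_m$, $\log|\dot\theta_m|$, $\log\dot a$, $\log\dot b$, and $\log\dot\Lambda$ have derivatives $O(1+|\lambda|)$, uniformly in $N$, $L$, and bounded $\kappa$.

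\subsection{Admissible Likelihoods, Proportional Quotas}
\label{sec:prop}

Fix any admissible likelihoods and let $L/N\to r_*\in(0,1)$. Then $\Lambda/N$ converges locally in $C^2$ to
\[
r_*\log(G_1/G_0)+(1-r_*)\log(F_1/F_0).
\]
This function has positive derivative. It is negative where $G_0=r_*$ and positive where $G_1=r_*$. Its zero $\lambda_*$ therefore satisfies $G_0(\lambda_*)<r_*<G_1(\lambda_*)$. By \eqref{eq:eps},
\[
N\eps\to\frac{r_*\dot a+(1-r_*)\dot b}{\dot z-r_*\dot a-(1-r_*)\dot b}\bigg|_{\lambda_*}\in(0,\infty).
\]
The window has width $O(M_N/N)$ on the $\lambda$ scale, so $\eta_N=O(N^{-9/10})$. This gives (S1) and (S2). On the window $a',b'\ge c\eps$, so \eqref{eq:gap1} gives (S4).

The logarithmic derivative of \eqref{eq:order} is $(N-1)(r-G_m)\dot\theta_m+O(1)$. Near $\lambda_*$ it is of order $N$, negative for $m=0$ and positive for $m=1$. Hence $\varphi(y)=e^{-\gamma y}$ for some $\gamma\in(0,1)$, and the bound $O(1+e^{-y})$ holds.

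Near $\lambda_*$, the binomial tails $\ba$ and $\bb$ decay geometrically from their terms $S=L$ and $S=L-1$. So $\ba=O(\ph)$ and $\bb=O(\bb')$ uniformly there. This completes (S3) and gives $d\log\bb/d\lambda\ge cN$. It also bounds the tails of the integrals of $\ph$ and $\bb'$, which proves \eqref{eq:curve}.

For Gaussian likelihoods and the {\sc majority} rule with $N$ odd, $\lambda_*=\kappa/2$, $\gamma=1/2$, and
\[
\eps=\frac{\kappa-\vartheta}{\kappa+(N-1)\vartheta},\qquad \vartheta=\chi(\kappa/2)-\chi(-\kappa/2).
\]
By Theorem~\ref{thm:levels}, $K$ diverse categories are worth $\Theta(K\sqrt N)$ identical ones.

For $K=2$ the constant in Theorem~\ref{thm:main} is explicit. Let $F$ be the cdf of $\mu/\mu(\mathbb{R})$ and let $\sigma_F^2$ be its variance. The optimal unbiased one-bit code~\cite{JGC26} gives
\[
\frac{U_2(\mu)}{\mu(\mathbb{R})}=\Bigl(\int\sqrt{F(1-F)}\,dx\Bigr)^2-\sigma_F^2.
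\]
In the {\sc majority} example of~\cite{RVG12}, $P_0$ is uniform and $\kappa=c_{10}=c_{01}=1$. Then $\omega=\sqrt{p_0(1-p_0)}$, and $N\eps$ tends to approximately $0.58$.

\subsection{Gaussian Likelihoods, {\sc or} Rule and Small Quotas}

Fix $\kappa$ and let $L/N\to0$. The zero $\lambda_0$ of $\Lambda$ tends to infinity. At that point, $z\sim\log(G_1/G_0)\sim\kappa\lambda_0$ and $\log(F_0/F_1)\sim G_1$. The equation $\Lambda=0$ therefore gives
\[
NG_1\sim L\kappa\lambda_0,\quad NG_0=o(L),\quad \lambda_0^2\sim2\log(N/L).
\]
Moreover, $\dot\Lambda\sim Nf_1\sim L\kappa\lambda_0^2$, $\dot b\to\kappa$, and $\dot a\le\kappa$. Hence
\begin{equation}
\eps\sim\frac1{L\lambda_0^2}\sim\frac{1}{2L\log(N/L)}.
\label{eq:small}
\end{equation}
The window has width $O(M_N/(L\lambda_0^2))$ on the $\lambda$ scale. Thus $\eta_N=O(M_N/(L\lambda_0))$ and $\xi_N=O(L\lambda_0/N)$, which give (S1) and (S2).

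On the window, the logarithmic derivative of \eqref{eq:order} is asymptotic to $-L\lambda_0$ for $m=0$ and to $\dot\Lambda$ for $m=1$. So $\varphi\equiv1$, and the bound $O(1+e^{-y})$ holds. At $\lambda_0$, the tails $\ba$ and $\bb$ are asymptotic to their terms $S=L$ and $S=L-1$. They are therefore $O(\lambda_0\ph(0))$ and $O(\ph(0))$, respectively. This proves (S3).

For (S4), suppose first that $re^{|\Delta\theta_0|}\le1-r$. Since $b'\sim\eps$ on the window, \eqref{eq:gap2} gives $\rho_i-\rho_j\ge(T'-T)\eps/3$. Otherwise, $|\Delta\theta_0|\ge(1/2-o(1))\lambda_0^2$. One of the two thresholds is $\lambda_0+o(1)$, so they differ by at least $c\lambda_0$. Then \eqref{eq:gap1} gives $\rho_i-\rho_j\ge c/\lambda_0$, which is of larger order than $\eps$.

Mirror symmetry covers $L/N\to1$. Every sequence of quotas has a subsequence along which $L/N$ converges, so we have proved the following.

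\begin{theorem}
Fix Gaussian likelihoods, $K\ge2$, and a distribution of $X$ whose support has more than $K$ points. Let $L'=\min\{L,N-L+1\}$. For large $N$, uniformly over $1\le L\le N$,
\[
\frac{\Did}{D_{N,K}}=\Theta\Bigl(L'\log\frac{2N}{L'}\Bigr).
\]
\end{theorem}

Under the {\sc or} rule, \eqref{eq:small} and Theorem~\ref{thm:levels} show that $K$ diverse categories are worth only $\Theta(K\sqrt{\log N})$ identical ones.

\subsection{Weak Gaussian Signals, {\sc majority} Rule}

In the preceding examples the Bayes risk itself vanishes. Now let $\kappa=\kappa_0/\sqrt N$ with $N$ odd, so that it does not. Since $\dot\chi(0)=2/\pi$, we have $\dot a\sim\dot b\sim(1-2/\pi)\kappa$ and $\dot\Lambda\sim2N\kappa/\pi$ for $\lambda\to0$. Therefore
\[
\eps\sim\frac{\pi/2-1}{N}.
\]
The window lies in $|\lambda|=O(M_N/\sqrt N)$, so $\eta_N$ and $\xi_N$ are $O(N^{-2/5})$. This gives (S1) and (S2), and \eqref{eq:gap1} gives (S4).

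For $m=0$, the density \eqref{eq:order} is maximal at zero. For $\lambda=O(N^{-1/2})$ it is asymptotic to $(\sqrt N/\pi)e^{-N\lambda^2/\pi}$. Thus $\ph(0)$ has a positive limit, and (S3) holds with
\[
\varphi(y)=\exp\bigl(-y/2-\pi y^2/(4\kappa_0^2)\bigr).
\]
The MBRE of identical agents stays bounded away from zero, whereas that of diverse agents is of order $1/N$. The coefficient $\eps$ is asymptotically the variance of the median of $N$ standard normal variables minus the variance of their mean. The factor $\pi/2$, which in~\cite{RVG12} measures the loss from voting, thus also sets the cost of disagreement.

\section{Minimax Bayes Risk Error Quantizers}
\label{sec:minimax}

Let $\mathcal{I}$ be a compact interval of log-odds. Let $D^{\max}_{N,K}$ be the infimum over designs of $\sup_{x\in\mathcal{I}}d$.

\begin{theorem}
For every standard sequence and every $K\ge2$,
\[
\lim_{N\to\infty}\frac{D^{\max}_{N,K}}{\eps\ph(0)}=\frac12\sup_PU_K(\omega P),
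\]
where $P$ ranges over the probability measures on $\mathcal{I}$.
\end{theorem}
\begin{IEEEproof}
Let $U^*$ be the supremum, which is finite by \eqref{eq:V}. The lower bound follows from Theorem~\ref{thm:main}, because a maximum is at least any average.

For the upper bound, fix $\zeta\in(0,1)$ and a finite grid in $\mathcal{I}$ of mesh $\delta$. Consider the vectors $(\omega(x)\var Q(x))_x$, indexed by the grid, over finite mixtures $Q$ that are unbiased on the grid. They form a convex set. By Carath\'eodory's theorem, general randomized quantizers give no additional finite vectors.

Some vector in this set has all entries below $U^*+\zeta$. Otherwise, a separating hyperplane would give a distribution $P$ on the grid under which every vector has average at least $U^*+\zeta$. The vectors are nonnegative, so a slight perturbation of $P$ with full support would have $U_K(\omega P)>U^*$, a contradiction.

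Extend the corresponding mixture to $\mathcal{I}$ by rounding $x$ to the grid. Then $|e|\le\delta$, and $v$ is bounded independently of $\delta$ and $\zeta$. Apply \eqref{eq:ach}, which is uniform on $\mathcal{I}$. Let $\delta\to0$ and then $\zeta\to0$ in \eqref{eq:V}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

We have found the exact asymptotic performance of a voting team whose members each use $K$ decision rules and do not exchange their categories. The vote pools the agents' quantized log-odds, and the remaining loss is proportional to their variance. The best large team therefore behaves like the best unbiased quantizer, with the agents playing the role of the random seed.

Under the {\sc majority} rule, the results separate the contributions of a shared objective and of communication. Relative to identical quantization, self-interested diversity leaves the error asymptotically unchanged. Cooperative diversity divides it by order $N$, and the coordination scheme of~\cite{RVG12} divides it by order $N^2$. Exponential likelihoods, equilibria under extreme quotas, and tests among more than two hypotheses are not treated here.

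\end{document}
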